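# Sharp Rates for Conditioning Gaussian Processes on Functional Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process whose values are known on an infinite subset $T_0$ of its domain is usually approximated by conditioning on $N$ points of $T_0$. These approximations are known to converge weakly. We determine how fast they converge, in the Wasserstein distance associated with the supremum norm, when the kernel is Matérn with smoothness $\nu>0$ and $T_0$ is a piecewise smooth region in a $p$-dimensional submanifold. If $T_0$ has a boundary and the process is predicted beyond it, evenly spread points give an error of exact order $N^{-\nu/p}\sqrt{\log N}+N^{-1/(2p)}$. The best possible points give exact order $N^{-\nu/p}\sqrt{\log N}+N^{-1/(2p-2)}$, with the second term absent for curves. Thus for $p\ge2$ there is a barrier that neither a smoother Matérn kernel nor a better design removes. Conditioning on $N$ linear combinations of the data does remove it. For arbitrary compact sets and sample continuous processes we prove Wasserstein convergence along non-nested designs, and we show that it can be arbitrarily slow.

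## 1 Introduction

Gaussian process models are often built for functions that are already known on part of their domain $T\subset\mathbb R^d$. The known part $T_0$ may be a curve, a face of a parameter box, or an entire subregion. A computation can use only finitely many numbers, so in practice one conditions on a finite design $S\subset T_0$. We ask how much of the conditional distribution is lost in this step, and where the points should be placed.

Nicholson, Kiessler and Brown [2022] describe the process conditioned on all of $T_0$ through an orthogonal projection in the reproducing kernel Hilbert space (RKHS). Their main theorem gives weak convergence in $C(T)$ of the processes conditioned on the first $N$ terms of a dense sequence. It assumes a Hölder continuous universal kernel and data in the RKHS. Steinwart [2024] proves weak convergence in separable Banach spaces, for nested observations and almost every realization of the data. Neither result gives a rate.

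Rates are known for prediction inside the sampled region. When $T=T_0$ is a regular domain, the uniform error of Matérn kriging has order $N^{-\nu/d}\sqrt{\log N}$ [Wang et al., 2020; Tuo and Wang, 2020]. Winkle et al. [2025a] bound conditional covariances under greedy selection by transferring rates from the observed variable, and Winkle et al. [2025b] turn covariance rates into rates for realizations.

The rate inside $T_0$ need not persist outside it. For example, take $T_0=[-1,0]$ and $\nu=3/2$. Prediction at positive times depends on the value and the derivative of the path at $0$. A grid of spacing $h$ recovers values in $T_0$ with error $h^{3/2}$, but it recovers this derivative only with error $h^{1/2}$. On a line, the defect can be repaired by crowding points at the endpoint. We prove that in higher dimensions it can be repaired only in part.

Let $p$ be the dimension of $T_0$ and write

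$$\omega_N=N^{-\nu/p}\sqrt{\log N}.$$

Our main result, Theorem 4.3, gives the following exact orders for the Wasserstein distance on $C(T)$ between the finitely and fully conditioned processes.

| $T_0$ | quasi-uniform points | best $N$ points |
|---|---|---|
| without boundary | $\omega_N$ | $\omega_N$ |
| with boundary, $p=1$ | $\omega_N+N^{-1/2}$ | $\omega_N$ |
| with boundary, $p\ge2$ | $\omega_N+N^{-1/(2p)}$ | $\omega_N+N^{-1/(2p-2)}$ |

These orders hold for every $\nu>0$, both for the worst data in the RKHS unit ball and for data drawn from the prior. The upper bounds require only a Lipschitz boundary. The lower bounds for the boundary terms require one smooth patch of boundary and room in $T$ to extrapolate.

The materials example of Nicholson et al. [2022] has information on a six-dimensional subset of a seven-dimensional domain. For a face of a box in these dimensions and $\nu=5/2$, a grid gives $N^{-1/12}$ and the best design gives $N^{-1/10}$. By contrast, $N$ suitable linear combinations of the data give $N^{-5/12}\sqrt{\log N}$.

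Several ideas in the proofs have earlier sources. A gain of exactly half an order at the boundary is known for surface splines on smooth domains [Johnson, 1998, 2001], as is the benefit of oversampling there [Johnson, 2000; Hangelbroek, 2018]. Karvonen et al. [2025, Remark 29] discuss the corresponding numerical observation for Sobolev kernels. Surface splines are governed by a differential operator, whereas the operator in our problem is generally nonlocal. We treat it by the variational method of Savaré [1998], which Borthagaray and Nochetto [2023] extended to the fractional Laplacian, together with the duality argument of Schaback [1999]. Our lower bound uses Hörmander's transmission condition. We are not aware of an earlier determination of the optimal $N$-point rate for this problem.

Section 2 sets up the notation and identifies the inverse of the covariance operator. Section 3 proves upper and lower bounds for the conditional mean and covariance. Section 4 passes to the conditional distributions and proves the main theorem. Section 5 treats linear combinations and irregular sets, and Section 6 lists what remains open. For standard facts on Gaussian processes we refer to Ledoux and Talagrand [1991], and for pseudodifferential operators to Hörmander [1985, Chapter 18].

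## 2 Preliminaries

Throughout, $T_0\subset T\subset\mathbb R^d$ are compact, and $X^0$ is a centered Gaussian process with continuous paths on $T$ and kernel $k$. A continuous prior mean can be subtracted from both the process and the data. We write $k_x=k(\cdot,x)$, and $\|\cdot\|_\infty$ is the norm of $C(T)$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel, the sets and fixed design parameters, but not on the number of points.

### 2.1 Projections and Conditioning

Let $Y\supset T_0$ be a set on which $k$ is defined, and let $\mathcal H(Y)$ be the RKHS, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $Q$ be the projection onto the closed span of $\{k_y:y\in T_0\}$. Then $P=I-Q$ projects onto the space $\mathcal H_0$ of functions vanishing on $T_0$. Restriction is an isometry from the range of $Q$ onto $\mathcal H(T_0)$ [Nicholson et al., 2022, Theorem 3.2].

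For finite $S\subset T_0$, let $Q_S$ project onto the span of $\{k_y:y\in S\}$, and put

$$\varepsilon_S(g)=\|(Q-Q_S)g\|=\sup\{\langle Qg,f\rangle:\ \|f\|\le1,\ f|_S=0\}.\tag{1}$$

This seminorm is at most $\|g\|$ and decreases as $S$ grows. By the isometry, it depends only on $g|_{T_0}$, and not on the choice of $Y$.

Given data $g|_{T_0}$ with $g\in\mathcal H(T)$, the conditional mean and covariance are $\mu_0=Qg$ and $k_0(x,y)=\langle Pk_x,k_y\rangle$. Their finite counterparts $\mu_0^S$ and $k_0^S$ use $Q_S$ in place of $Q$. Both errors are measured by

$$\sigma(S)=\sup_{x\in T}\varepsilon_S(k_x)=\sup_{\|g\|\le1}\|\mu_0^S-\mu_0\|_\infty=\sup_{T\times T}|k_0^S-k_0|^{1/2}.\tag{2}$$

### 2.2 Matérn Kernels on a Submanifold

The Matérn kernel of smoothness $\nu>0$ is $k(x,y)=\kappa(|x-y|)$, where $\kappa(0)=1$ and, in every dimension $n$,

$$\kappa(|x|)=c_n\int_{\mathbb R^n}e^{ix\cdot\xi}(1+|\xi|^2)^{-\nu-n/2}\,d\xi.\tag{3}$$

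Other length scales, including anisotropic ones, reduce to this case by a linear change of variables. We use two assumptions.

**(A)** The kernel is Matérn, and $T_0$ is the closure of a relatively compact Lipschitz domain in a smooth embedded $p$-dimensional submanifold $M_0\subset\mathbb R^d$, where $1\le p\le d$. The boundary of $T_0$ in $M_0$, possibly empty, is denoted by $\Gamma$.

**(B)** The set $\Gamma$ is nonempty and is $C^\infty$ near at least one of its points. The interior of $T$ meets every connected component of $\mathbb R^d\setminus T_0$.

Both hold for a face or a diagonal of a box $T$ with $d\ge2$, and for a ball or convex polytope inside a larger box. Assumption (A) is in force for the rest of this section and in Section 3.

It is convenient to replace $M_0$ by a closed manifold. Choose a smooth function $\vartheta$ on $M_0$ that equals $1$ near $T_0$, is negative outside a compact set, and has $0$ as a regular value. Let $M$ be the component of

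$$\{(y,s)\in M_0\times\mathbb R:(s-1)^2=\vartheta(y)\}$$

that contains $T_0\times\{0\}$. It is a compact submanifold of $\mathbb R^{d+1}$ without boundary, and it agrees with $M_0$ near $T_0$.

On $M$ we use geodesic distance, which is comparable to Euclidean distance. We write $(\cdot,\cdot)$ for the $L^2(M)$ pairing and $\|\cdot\|_\tau$ for the norm of the Sobolev space $H^\tau(M)$. Set

$$m=\nu+p/2,\qquad K\varphi=\int_Mk_y\,\varphi(y)\,dy.$$

**Lemma 2.1.** *The operator $K$ has an inverse $A$, which is a classical elliptic pseudodifferential operator of order $2m$ on $M$. In local coordinates its symbol has an expansion $\sum_ja_j$, where $a_j$ is homogeneous of degree $2m-j$, $a_0>0$, and*

$$a_j(y,-\xi)=(-1)^ja_j(y,\xi).\tag{4}$$

*Moreover, $\mathcal H(M)=H^m(M)$ with equivalent norms, and $\langle f,g\rangle=(Af,g)$.*

*Proof.* The kernel is smooth off the diagonal. For a local parametrization $F$ of $M$, put $J=\int_0^1DF(z+s(y-z))\,ds$ and $\Sigma(y,z)=J^\top J$. This matrix is smooth and positive definite near the diagonal, and $|F(y)-F(z)|^2=(y-z)^\top\Sigma\,(y-z)$. By (3) with $n=p$,

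$$k(F(y),F(z))=c_p\int e^{i(y-z)\cdot\xi}(\det\Sigma)^{-1/2}(1+\xi^\top\Sigma^{-1}\xi)^{-m}\,d\xi.$$

The amplitude is elliptic and expands in even terms of degrees $-2m,-2m-2,\dots$. Each $\xi$-derivative lowers the degree by one and reverses the parity. Hence the symbol of $K$ has the parity (4), and so does that of a parametrix.

By (3) with $n=d+1$, we have $(K\varphi,\varphi)>0$ for smooth $\varphi\ne0$. Thus $K$ is elliptic, self-adjoint and injective. It is therefore invertible, and its inverse differs from the parametrix by a smoothing operator.

Since $A:H^m\to H^{-m}$ is a positive isomorphism, $(Af,f)\asymp\|f\|_m^2$. Finally, $\delta_y\in H^{-m}$ and $k_y=K\delta_y$, so $(Ak_y,f)=f(y)$. □

We use two consequences. First, the Schwartz kernel of an operator of order $2m$ satisfies

$$|A(y,z)|\lesssim\operatorname{dist}(y,z)^{-p-2m}\qquad(y\ne z).\tag{5}$$

Second, we use the following case of Hörmander [1985, Theorem 18.2.18], restated in Grubb [2015, Proposition 1]. Its hypothesis, the transmission condition of type $m$, follows by differentiating (4).

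**Transmission property.** *Let $A$ be classical of order $2m$ and satisfy (4). Let $\Omega\subset M$ be a smooth domain with smooth defining function $\varrho$, positive in $\Omega$. If $u=\varrho_+^m\,v$ with $v$ smooth, then $(Au)|_\Omega$ extends smoothly to $\overline\Omega$.*

## 3 Approximating the Mean and Covariance

We first estimate $\varepsilon_S(g)$ for smooth $g$, and then decompose $k_x$ into smooth pieces. Projections act in $\mathcal H(M)$ unless stated otherwise. We abbreviate

$$[g]=\|g\|_m^{1/2}\|g\|_{m+1}^{1/2}.$$

### 3.1 Behavior Near the Boundary

Suppose that $\Gamma\neq\emptyset$. Let $\rho$ be the signed distance to $\Gamma$, positive inside $T_0$. The set $\{|\rho|\le r\}$ has volume $O(r)$.

Near each boundary point, $T_0$ lies above a Lipschitz graph. Patching the upward directions with a partition of unity gives a smooth vector field $V$ that points uniformly into $T_0$ along $\Gamma$. After multiplication of $V$ by a constant, its flow satisfies

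$$\Phi_r(T_0)\subset\{\rho\ge r\},\qquad \Phi_{-r}(T_0)\supset\{\rho\ge-r\}\qquad(0<r\le r_0).\tag{6}$$

Write $U_rv=v\circ\Phi_r$.

**Lemma 3.1.** *Let $g\in C^\infty(M)$ and $u=Pg$. For every $r>0$:*

1. *$|\langle Qg,v\rangle|\lesssim r^{1/2}[g]\,\|v\|$ whenever $v\in H^m(M)$ vanishes on $\{\rho\ge r\}$;*
2. *$\|u\|_{L^2(\rho\ge-r)}\lesssim r^{m+1/2}[g]$;*
3. *$\|Au\|_{L^2(r\le\rho<2r)}\lesssim r^{1/2-m}[g]$.*

*Proof.* The first two claims are immediate for $r>r_0$, so let $r\le r_0$. For smooth $v$,

$$\frac{d}{dr}\|U_rv\|^2=\big((AV+V^*A)U_rv,U_rv\big).$$

The operator $AV+V^*A=[A,V]-(\operatorname{div}V)A$ has order $2m$. By density, $\big|\|U_rv\|^2-\|v\|^2\big|\lesssim r\|v\|^2$ for all $v\in H^m$. Also,

$$|\langle g,U_rv-v\rangle|\lesssim\|g\|_{m+1}\|U_rv-v\|_{m-1}\lesssim r\|g\|_{m+1}\|v\|.$$

Hence the energy $\mathcal J(v)=\|v\|^2-2\langle g,v\rangle$ satisfies

$$|\mathcal J(U_rv)-\mathcal J(v)|\lesssim r[g]^2\qquad\text{if }\|v\|\le\|g\|.\tag{7}$$

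Let $u_r$ be the projection of $g$ onto the space of functions vanishing on $\Phi_r(T_0)$. This space contains $\mathcal H_0$, and $U_ru_r\in\mathcal H_0$. Since $u$ minimizes $\mathcal J$ on $\mathcal H_0$,

$$\|u-u_r\|^2=\mathcal J(u)-\mathcal J(u_r)\le\mathcal J(U_ru_r)-\mathcal J(u_r)\lesssim r[g]^2.$$

A function $v$ as in the first claim vanishes on $\Phi_r(T_0)$, by (6). So $\langle Qg,v\rangle=\langle u_r-u,v\rangle$, and that claim follows.

Next, $U_ru\in\mathcal H_0$. Thus $w=u-U_ru$ lies in $\mathcal H_0$, and

$$\|w\|^2=\mathcal J(U_ru)-\mathcal J(u)\lesssim r[g]^2.$$

Fix an integer $n>m$. The functions $U_ru$ and $U_{jr}w$, $j\ge1$, vanish on $\Phi_{-r}(T_0)$. On that set, therefore, $u=w=(I-U_r)^nw$. The operator $(I-U_r)^n$ has norm $O(1)$ on $L^2$ and norm $O(r^n)$ from $H^n$ to $L^2$. By interpolation it has norm $O(r^m)$ from $H^m$ to $L^2$. With (6), this proves the second claim.

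For the third, split $u$ over the layers $\{s\le-\rho<2s\}$, where $s=2^jr$ and $j\in\mathbb Z$. Such a layer has distance at least $r+s$ from $\{\rho\ge r\}$. By (5), Schur's test and the second claim,

$$\|Au\|_{L^2(r\le\rho<2r)}\lesssim\sum_s(r+s)^{-2m}s^{m+1/2}[g]\lesssim r^{1/2-m}[g].$$

The sum converges because $m>1/2$. □

### 3.2 Upper Bounds

We allow the spacing of the design to grow from $t$ at the boundary to $h$ in the interior. Fix $0\le\gamma<1$, let $0<t\le h$ with $h$ sufficiently small, and define

$$\ell(r)=\min\{h,\ t^{1-\gamma}\max(r,t)^\gamma\},\qquad \beta=\sum_rr^{1/2}\Big(\frac{\ell(r)}r\Big)^m.$$

Here and below, $\sum_r$ runs over $r=t,2t,4t,\dots$ up to $\operatorname{diam}M$. In particular $\beta\ge t^{1/2}$. Call $S$ *$\ell$-dense* if $\operatorname{dist}(y,S)\le\ell(\rho(y))$ for every $y\in T_0$. When $\Gamma=\emptyset$, this is to mean $\operatorname{dist}(y,S)\le h$, and we set $\beta=0$.

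The next lemma is a localized form of the inequality for functions with scattered zeros [Narcowich et al., 2005].

**Lemma 3.2.** *If $S$ is $\ell$-dense and $f\in H^m(M)$ vanishes on $S$, then*

$$\|f\|_{L^2(T_0)}\lesssim h^m\|f\|,\qquad \|f\|_{L^2(-3t\le\rho\le3r)}\lesssim\ell(r)^m\|f\|\quad(r\ge t).$$

*Proof.* We prove the second bound. The first is obtained in the same way, with $h$ in place of $\ell(r)$.

Cover the layer, with bounded overlap, by coordinate balls $B$ centered in it and of radius $R=\Lambda\ell(r)$, where $\Lambda$ is a large constant. Since $\ell(r)\ge t$ and the boundary is Lipschitz, each $B$ contains a ball $B'\subset T_0$ of radius $cR$, with $c$ independent of $\Lambda$.

Since $\ell(r)\le r$, we have $\rho\lesssim\Lambda r$ on $B'$. Every point of $B'$ is therefore within $C\Lambda^\gamma\ell(r)=C\Lambda^{\gamma-1}R$ of $S$. For $\Lambda$ large enough, Markov's inequality gives

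$$\sup_B|\pi|\lesssim\max_{S\cap B'}|\pi|$$

for all polynomials $\pi$ of degree less than $m$.

The Bramble–Hilbert lemma [Dupont and Scott, 1980] and Sobolev embedding provide such a polynomial with $\sup_B|f-\pi|\lesssim R^{m-p/2}|f|_{H^m(B)}$. Here $|\cdot|_{H^m(B)}$ is the Sobolev–Slobodeckij seminorm. As $f$ vanishes on $S$, it follows that $\|f\|_{L^2(B)}\lesssim R^m|f|_{H^m(B)}$. Square and sum over the balls. □

**Proposition 3.3.** *If $S$ is $\ell$-dense and $g\in C^\infty(M)$, then*

$$\varepsilon_S(g)\lesssim h^m\|g\|_{2m}+\beta[g].$$

*Proof.* Let $f|_S=0$ and $\|f\|\le1$. If $\Gamma=\emptyset$, then $\langle Qg,f\rangle=(Ag,f)$, and Lemma 3.2 gives the result.

Otherwise, choose a smooth $\zeta$ with values in $[0,1]$ that equals $1$ on $\{|\rho|\le t\}$, vanishes on $\{|\rho|\ge2t\}$, and has $j$th derivatives of size $O(t^{-j})$. We claim that $\|\zeta f\|\lesssim1$.

By a fixed partition of unity, it suffices to prove the claim in a chart. Let $f_t$ be the convolution of $f$ with a smooth kernel of radius $ct$ that reproduces polynomials of degree less than $m$. Then

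$$\|f-f_t\|_m+t^{-m}\|f-f_t\|_0\lesssim1.$$

By rescaling, multiplication by $\zeta$ is bounded in the norm on the left, uniformly in $t$. For integers $j\ge0$, Lemma 3.2 gives

$$\|\zeta f_t\|_j\lesssim t^{-j}\|f\|_{L^2(|\rho|\le3t)}\lesssim t^{m-j}.$$

Interpolation yields $\|\zeta f_t\|_m\lesssim1$, which proves the claim. By Lemma 3.1(1),

$$|\langle Qg,\zeta f\rangle|\lesssim t^{1/2}[g].$$

Since $1-\zeta$ vanishes near $\Gamma$, we can write $(1-\zeta)f=f_++f_-$, where $f_\pm\in H^m$ is supported in $\{\pm\rho\ge t\}$. The function $f_-$ lies in $\mathcal H_0$ and is orthogonal to $Qg$. With $u=Pg$, Lemmas 3.1(3) and 3.2 give

$$|\langle Qg,f_+\rangle|\le|(Ag,f_+)|+|(Au,f_+)|\lesssim h^m\|g\|_{2m}+\sum_rr^{1/2-m}\ell(r)^m[g].$$

Now apply (1). □

**Proposition 3.4.** *Suppose that $S$ is $\ell$-dense and $\beta\lesssim h^{1/2}$. If $\nu\le1/2$, then $\sigma(S)\lesssim h^\nu$. If $\nu>1/2$ and $0<\alpha<\min(1,\nu-1/2)$, then*

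$$\sigma(S)\lesssim h^\nu+\beta,\qquad \varepsilon_S(k_x-k_y)\lesssim h^\nu+\beta|x-y|^\alpha\quad(x,y\in T).$$

*Proof.* Decompose $k_x=\sum_{j\ge0}g_{x,j}$ by a dyadic partition of frequency space in $\mathbb R^{d+1}$. For $\tau>0$, the trace map from $H^{\tau+(d+1-p)/2}(\mathbb R^{d+1})$ to $H^\tau(M)$ is bounded. Hence (3) gives

$$\|g_{x,j}\|_\tau\lesssim2^{j(\tau-m-\nu)}.$$

Use Proposition 3.3 when $2^j\le1/h$, and the bound $\varepsilon_S(g)\le\|g\|$ otherwise. This yields

$$\varepsilon_S(k_x)\lesssim\sum_{2^j\le1/h}\big(h^m2^{j(m-\nu)}+\beta2^{j(1/2-\nu)}\big)+\sum_{2^j>1/h}2^{-j\nu}\lesssim h^\nu+\beta\sum_{2^j\le1/h}2^{j(1/2-\nu)}.$$

The bounds for $g_{x,j}-g_{y,j}$ carry the extra factor $\min(1,2^j|x-y|)$, which is at most both $1$ and $(2^j|x-y|)^\alpha$. This proves every assertion for $\nu\ne1/2$.

For $\nu=1/2$ the last sum would cost a logarithm, so we argue separately. Here $\kappa(r)=e^{-r}$ and $\|k_x-k_y\|\lesssim|x-y|^{1/2}$. Let $\delta$ be the Euclidean distance from $x$ to $T_0$. If $\delta\le h$, comparison with a nearest design point gives $\varepsilon_S(k_x)\lesssim h^{1/2}$.

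Suppose that $\delta>h$. Choose a smooth probability density $\varphi$ supported in a ball of $T_0$ that has radius $c\delta$ and lies within $C\delta$ of $x$, with $j$th derivatives $O(\delta^{-p-j})$. By averaging the preceding bounds and by scaling,

$$\varepsilon_S(K\varphi)\lesssim h^{1/2},\qquad\|k_x-K\varphi\|\lesssim\delta^{1/2},\qquad\|K\varphi\|_{m+\tau}\lesssim\|\varphi\|_{\tau-m}\lesssim\delta^{1/2-\tau}\quad(\tau>1/2).$$

A smooth dyadic partition around $x$ gives $1-k_x=\sum_{j\in\mathbb Z}b_j$, with $b_j$ supported where $2^{j-2}\delta\le|y-x|<2^j\delta$. The function $b_j$ vanishes on $M$ once $2^j\delta$ exceeds a constant. For the remaining indices, its $i$th derivatives are $O((2^j\delta)^{1-i})$. Thus $\|b_j\|_{m+\tau}\lesssim(2^j\delta)^{1/2-\tau}$ for $\tau\ge0$. On $M$, set

$$g=1-\sum_{j\ge1}b_j-K\varphi=k_x-K\varphi+\sum_{j\le0}b_j.$$

The first expression shows that $g$ is smooth and that $\|g\|_{m+\tau}\lesssim\delta^{1/2-\tau}$ for $\tau>1/2$. The second shows that $\|g\|_m\lesssim\delta^{1/2}$ and that $g=k_x-K\varphi$ on $T_0$. In particular $[g]\lesssim1$, and Proposition 3.3 gives

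$$\varepsilon_S(k_x)\lesssim h^{1/2}+h^m\delta^{1/2-m}+\beta\lesssim h^{1/2}.\qquad\square$$

It remains to choose the grading.

**Lemma 3.5.** *Suppose that $\Gamma\ne\emptyset$. The choice $t=h$, $\gamma=0$ gives $\beta\lesssim h^{1/2}$. With $h=N^{-1/p}$, each of the following choices admits an $\ell$-dense set of $O(N)$ points.*

1. *For $p\ge2$, take $t=N^{-1/(p-1)}$ and $1/p<\gamma<1-1/(2m)$. Then $\beta\lesssim N^{-1/(2p-2)}$.*
2. *For $p=1$, take $1-1/(2m)<\gamma<1$ and $t=h^{1/(1-\gamma)}$. Then $\beta\lesssim N^{-m}$.*

*Proof.* The interval for $\gamma$ in the first case is nonempty because $2m>p\ge2$. In all cases,

$$\beta\le t^{(1-\gamma)m}\sum_rr^{1/2-(1-\gamma)m}.$$

This is $O(t^{1/2})$ if $(1-\gamma)m>1/2$, and $O(t^{(1-\gamma)m})$ if $(1-\gamma)m<1/2$.

For the design, take an $h$-net of $T_0$ together with a $t^{1-\gamma}r^\gamma$-net of $\{0\le\rho\le2r\}$ for each $r=2^jt$. By volume comparison, the number of points is

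$$O\Big(h^{-p}+t^{-(1-\gamma)p}\sum_rr^{1-\gamma p}\Big).$$

The second term is $O(t^{1-p})=O(N)$ in the first case, and $O(t^{\gamma-1})=O(N)$ in the second. □

### 3.3 A Lower Bound

We now show that the boundary term cannot be avoided. A density argument reduces the problem to finding one smooth datum that is hard to approximate, and the transmission property supplies that datum.

**Proposition 3.6.** *Assume (B) and $\nu>1/2$. Let $S_n\subset T_0$ be finite and let $t_n\to0$. Suppose that*

$$\varepsilon_{S_n}(g)\lesssim t_n^{1/2}\|g\|_{2m}\qquad(g\in C^\infty(M)).\tag{8}$$

*If $p\ge2$, suppose that $S_n$ has $O(t_n^{1-p})$ points within distance $t_n$ of $\Gamma$. If $p=1$, suppose that its points are $t_n$-separated. Then $\sigma(S_n)\gtrsim t_n^{1/2}$ for all large $n$.*

*Proof.* If not, pass to a subsequence along which $\sigma(S_n)=o(t_n^{1/2})$.

*Step 1: every smooth datum has error $o(t_n^{1/2})$.* Let $b=2m+(d-p)/2$. By (8), density and the trace theorem, the seminorms $t_n^{-1/2}\varepsilon_{S_n}$ are uniformly bounded on $H^b(\mathbb R^d)$. Hence

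$$\mathcal N=\{G\in H^b(\mathbb R^d):\varepsilon_{S_n}(G)=o(t_n^{1/2})\}$$

is a closed subspace. It contains $C_c^\infty(\mathbb R^d\setminus T_0)$. It also contains $\int k_x\varphi(x)\,dx$ for each $\varphi\in C_c^\infty(\operatorname{int}T)$, since the error for this function is at most $\|\varphi\|_{L^1}\sigma(S_n)$.

Let $\lambda\in H^{-b}(\mathbb R^d)$ annihilate $\mathcal N$. Then $\lambda$ is supported in $T_0$, and $w=\kappa(|\cdot|)*\lambda$ vanishes on $\operatorname{int}T$. The function $\kappa(|\cdot|)$ is real analytic away from the origin, so $w$ is real analytic off $T_0$. By (B), $w$ vanishes on $\mathbb R^d\setminus T_0$.

Thus $w$ is supported in the topological boundary of $T_0$ in $\mathbb R^d$, which is a Lebesgue null set. But (3) gives

$$w\in H^{2\nu+d-b}(\mathbb R^d)=H^{(d-p)/2}(\mathbb R^d)\subset L^2(\mathbb R^d).$$

Therefore $w=0$, and so $\lambda=0$. It follows that $\mathcal N=H^b(\mathbb R^d)$. Every $g\in C^\infty(M)$ agrees on $T_0$ with an element of $C_c^\infty(\mathbb R^d)$, and hence

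$$\varepsilon_{S_n}(g)=o(t_n^{1/2})\qquad(g\in C^\infty(M)).\tag{9}$$

*Step 2: a smooth datum with a known projection.* At a smooth boundary point, choose coordinates $y=(y',y_p)$ in which $T_0=\{y_p\le0\}$. Let

$$u(y)=\chi(y)(y_p)_+^m,$$

where $\chi$ is a smooth cutoff with small support that equals $1$ near the origin. Then $u\in\mathcal H_0$.

By the transmission property, $Au$ is smooth up to this patch of $\Gamma$ from the outside. By pseudolocality, it is smooth away from $\Gamma\cap\operatorname{supp}\chi$. So there is $\varphi\in C^\infty(M)$ with $\varphi=Au$ on $M\setminus T_0$. Put $g=K\varphi\in C^\infty(M)$.

The distribution $A(g-u)$ is supported in $T_0$. If $v\in\mathcal H_0$, then $U_rv$ vanishes near $T_0$ by (6), and $U_rv\to v$ in $H^m$ as $r\downarrow0$. Hence $\langle g-u,v\rangle=0$. This shows that

$$Qg=g-u.\tag{10}$$

*Step 3: testing at the boundary.* Let $\psi$ be smooth and compactly supported in the unit ball of $\mathbb R^p$, and put $\Psi(y_p)=\int\psi(y',y_p)\,dy'$, with $\Psi=\psi$ if $p=1$. For $z=(z',0)$ near the origin, let $\psi_{z,s}(y)=\psi((y-z)/s)$.

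The symbol expansion shows that $s^{2m}(A\psi_{z,s})(z+sy)$ is bounded and tends to $(a_0(z,D)\psi)(y)$ as $s\to0$. By (5), it is also $O((1+|y|)^{-p-2m})$. Since $|s^{-m}u(z+sy)|\lesssim|y|^m$, dominated convergence applies. Integrating the limit first in $y'$ and using that $a_0$ is even, we obtain

$$s^{m-p}\langle u,\psi_{z,s}\rangle\longrightarrow c(z)L(\Psi),\qquad L(\Psi)=\int_0^\infty r^m\,(|D|^{2m}\Psi)(r)\,dr.\tag{11}$$

Here $|D|^{2m}$ is the Fourier multiplier $|\xi|^{2m}$ on $\mathbb R$, and $c(z)$ is $a_0(z,e_p)$ times the volume density at $z$. Thus $c(z)$ is bounded below by a positive constant. The convergence is uniform in $z$, and also in $\psi$ over bounded families of test functions.

The functional $L$ is a tempered distribution. On test functions whose Fourier transforms are supported away from $0$, the multiplier is invertible. So $L=0$ would force the Fourier transform of $r_+^m$ to be supported at $0$. This is impossible because $r_+^m$ is not a polynomial. Moreover,

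$$L(\Psi(\cdot/s))=s^{1-m}L(\Psi).$$

It follows that $L$ is nonzero on $C_c^\infty(-1,1)$. Since $m>1$, it is also unbounded there with respect to the supremum norm.

*Step 4: a test function that vanishes on the design.* Put $s=\theta t_n$, where $\theta>0$ is a small constant.

If $p\ge2$, fix $\psi$ with $L(\Psi)>0$. There are $\asymp s^{1-p}$ disjoint coordinate balls of radius $s$ centered on the boundary patch. For small $\theta$, they lie within $t_n$ of $\Gamma$, and at least half of them contain no point of $S_n$. Let $f$ be the sum of $\psi_{z,s}$ over the centers of these empty balls.

If $p=1$, then for small $\theta$ the interval $(-s,s)$ contains at most one design point. Call it $sy_n$, and set $y_n=0$ if there is none. Along a further subsequence, $y_n\to y_*$. Since $L$ is not a multiple of a point evaluation on $C_c^\infty(-1,1)$, there is $\Psi$ in this space with $\Psi(y_*)=0$ and $L(\Psi)>0$. Take $\chi_1\in C_c^\infty(-1,1)$ equal to $1$ on the support of $\Psi$. Then $\Psi_n=\Psi-\Psi(y_n)\chi_1$ vanishes at $y_n$ and converges smoothly to $\Psi$. Let $f=\Psi_n(\cdot/s)$.

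In both cases $f$ vanishes on $S_n$, its support has volume $O(s)$, and its $j$th derivatives are $O(s^{-j})$. Interpolation and (11) give

$$\|f\|\lesssim s^{1/2-m},\qquad|\langle g,f\rangle|=|(\varphi,f)|\lesssim s,\qquad\langle u,f\rangle\gtrsim s^{1-m}.$$

By (1) and (10), $\varepsilon_{S_n}(g)\gtrsim s^{1/2}$. This contradicts (9). □

## 4 Rates of Weak Convergence

We now compare the conditional distributions themselves. For laws on $C(T)$, let $W_2$ be the infimum of $(E\|Y-Y'\|_\infty^2)^{1/2}$ over all couplings. Convergence in $W_2$ implies weak convergence. The first two results of this section do not use (A).

Let $Z$ and $Z_S$ be the $C(T)$-valued conditional expectations of $X^0$ given its values on $T_0$ and on $S$. Put $R=X^0-Z$ and $D_S=Z-Z_S$. These are independent centered Gaussian elements with covariances $k_0$ and $k_0^S-k_0$.

For data $g\in\mathcal H(T_0)$, let $\Pi^g$ be the law of $\mu_0+R$, and let $\Pi_S^g$ be the law of $\mu_0^S+R+D_S$. These are the laws compared by Nicholson et al. [2022]. For data drawn from the prior, the regular conditional distributions $\Pi^{X^0}$ and $\Pi_S^{X^0}$ have the same covariances, and their means are the realized values of $Z$ and $Z_S$. Define

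$$e^{\rm wor}(S)=\sup_{\|g\|_{\mathcal H(T_0)}\le1}W_2(\Pi_S^g,\Pi^g),\qquad e^{\rm avg}(S)=\big(E\,W_2(\Pi_S^{X^0},\Pi^{X^0})^2\big)^{1/2}.$$

Every statement below about $e(S)$ holds for both of these errors.

**Lemma 4.1.** *With $\Delta(S)=(E\|D_S\|_\infty^2)^{1/2}$,*

$$\max\Big\{\sigma(S),\ E\sup_{T_0}|D_S|\Big\}\le e(S)\le2\Delta(S).$$

*Proof.* The distance between the two laws is at least the norm of the difference of their means. Coupling them through a common $R$ shows that it is at most this norm plus $\Delta(S)$. By (2), we obtain

$$\Delta(S)\le e^{\rm avg}(S)\le2\Delta(S),\qquad\sigma(S)\le e^{\rm wor}(S)\le\sigma(S)+\Delta(S).$$

Both quantities in the maximum are at most $\Delta(S)$. It remains to bound $e^{\rm wor}$ below by the second. For $g=0$, a path with law $\Pi^g$ vanishes on $T_0$, while the restriction to $T_0$ of a path with law $\Pi_S^g$ is distributed as $D_S|_{T_0}$. □

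The qualitative convergence theorem therefore needs neither Hölder continuity, nor universality, nor nested designs.

**Proposition 4.2.** *Let $X^0$ be any sample continuous Gaussian process and let $T_0$ be any compact subset of $T$. If $\sup_{y\in T_0}\operatorname{dist}(y,S_N)\to0$, then $e(S_N)\to0$.*

*Proof.* Continuity of $k$ gives $Q_{S_N}k_y\to k_y$ for $y\in T_0$. Hence $Q_{S_N}\to Q$ strongly.

Expand $X^0=\sum_i\xi_if_i$ in an orthonormal basis $(f_i)$ of $\mathcal H(T)$. The series converges in mean square in $C(T)$. The difference between the two conditional expectations of $\xi_i$ has standard deviation $\|(Q-Q_{S_N})f_i\|$. Since conditional expectation is a contraction,

$$\Delta(S_N)\le\sum_{i\le n}\|(Q-Q_{S_N})f_i\|\,\|f_i\|_\infty+2\Big(E\Big\|\sum_{i>n}\xi_if_i\Big\|_\infty^2\Big)^{1/2}.$$

Let $N\to\infty$ and then $n\to\infty$. □

Under (A), call a sequence of $N$-point sets $S_N\subset T_0$ *quasi-uniform* if every point of $T_0$ is within $CN^{-1/p}$ of $S_N$ and distinct points of $S_N$ are at least $cN^{-1/p}$ apart. The best error attainable with $N$ points is

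$$e_N=\inf\{e(S):S\subset T_0,\ \#S\le N\}.$$

**Theorem 4.3.** *Assume (A), let $\nu>0$ be arbitrary, and let $(S_N)$ be quasi-uniform. Put $\omega_N=N^{-\nu/p}\sqrt{\log N}$. The following hold as $N\to\infty$.*

1. *If $\Gamma=\emptyset$, then $e_N\asymp e(S_N)\asymp\omega_N$.*
2. *If $\Gamma\ne\emptyset$, then*
$$\omega_N\lesssim e(S_N)\lesssim\omega_N+N^{-1/(2p)},\qquad\omega_N\lesssim e_N\lesssim\omega_N+N^{-1/(2p-2)},$$
*where $N^{-1/(2p-2)}$ is read as $0$ when $p=1$. The designs of Lemma 3.5 attain the upper bound for $e_N$.*
3. *If (B) also holds, then*
$$e(S_N)\asymp\omega_N+N^{-1/(2p)},\qquad e_N\asymp\omega_N+N^{-1/(2p-2)}.$$

*Proof. Upper bounds.* Let $S$ be $\ell$-dense with $\beta\lesssim h^{1/2}$. The canonical pseudometric of $D_S$ is $\varepsilon_S(k_x-k_y)$. Let $n(\eta)$ be the number of balls of radius $\eta$ in this pseudometric needed to cover $T$. Dudley's inequality and the equivalence of Gaussian moments give

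$$\Delta(S)\lesssim\sigma(S)+\int_0^{2\sigma(S)}\sqrt{\log n(\eta)}\,d\eta.$$

For small $\alpha>0$ we have $\varepsilon_S(k_x-k_y)\le\|k_x-k_y\|\lesssim|x-y|^\alpha$. Hence $n(\eta)\lesssim(1+1/\eta)^{d/\alpha}$, and the range $\eta\le Ch^\nu$ contributes $O(h^\nu\sqrt{\log(1/h)})$. By Proposition 3.4, this is the whole range when $\nu\le1/2$.

If $\nu>1/2$ and $\eta\ge Ch^\nu$ with $C$ large, the same proposition gives $n(\eta)\lesssim(1+\beta/\eta)^{d/\alpha}$. Since $\sigma(S)\lesssim h^\nu+\beta$, this range contributes $O(h^\nu+\beta)$. By Lemma 4.1,

$$e(S)\lesssim h^\nu\sqrt{\log(1/h)}+\beta.\tag{12}$$

All the upper bounds follow from (12) and Lemma 3.5. For the graded designs, replace $N$ by a small constant multiple so that at most $N$ points are used.

*The lower bound $\omega_N$.* This is the usual minoration argument; compare Tuo and Wang [2020]. The set $T_0$ contains $2N$ disjoint coordinate balls of radius $s\asymp N^{-1/p}$. If $\#S\le N$, at least $N$ of them miss $S$. Let $z_1,\dots,z_N$ be their centers.

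A bump of height one in such a ball has norm $O(s^{p/2-m})=O(s^{-\nu})$. Using it in (1) gives $\varepsilon_S(k_{z_i}-k_{z_j})\gtrsim s^\nu$ for $i\ne j$. Sudakov's inequality yields $E\sup_{T_0}|D_S|\gtrsim s^\nu\sqrt{\log N}$, and Lemma 4.1 applies.

*The boundary terms.* If $\nu\le1/2$, they are dominated by $\omega_N$. Suppose that $\nu>1/2$. Then $m>1$, so $[g]\lesssim\|g\|_{2m}$. By Proposition 3.3, every $\ell$-dense set satisfies

$$\varepsilon_S(g)\lesssim(h^m+\beta)\|g\|_{2m}.\tag{13}$$

For the quasi-uniform sequence, take $t_N=cN^{-1/p}$. Then (13) gives (8), and separation gives the other hypothesis of Proposition 3.6. Hence $e(S_N)\ge\sigma(S_N)\gtrsim N^{-1/(2p)}$.

Finally, let $p\ge2$, and let $S_N'$ be a set of at most $N$ points with $e(S_N')\le2e_N$. Let $S_N''$ be its union with the design of Lemma 3.5(1), and put $t_N=N^{-1/(p-1)}$. This union has $O(N)=O(t_N^{1-p})$ points. It satisfies (8) by (13), because $\beta\lesssim t_N^{1/2}$ and $h^m\le N^{-1/2}\le t_N^{1/2}$. Proposition 3.6 now gives

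$$2e_N\ge\sigma(S_N')\ge\sigma(S_N'')\gtrsim N^{-1/(2p-2)}.\qquad\square$$

Under (B), quasi-uniform points therefore attain the order $\omega_N$ exactly when $\nu\le1/2$. For $p\ge2$, some design attains that order exactly when $\nu\le p/(2p-2)$. Above this threshold, the optimal rate does not depend on $\nu$.

## 5 Linear Information and Irregular Sets

### 5.1 Conditioning on Linear Combinations

Conditioning on a few linear combinations of many observations has been proposed for computational reasons by Arora and Geoga [2026]. In our setting it changes the attainable rate.

A space $\mathcal V$ spanned by $N$ functions of the form $\sum_ic_ik_{y_i}$, with $y_i\in T_0$, corresponds to observing the $N$ combinations $\sum_ic_iX^0_{y_i}$. Define $\sigma(\mathcal V)$ and $e(\mathcal V)$ as before, with the projection onto $\mathcal V$ in place of $Q_S$. The upper bound of Lemma 4.1 holds with the same proof.

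**Proposition 5.1.** *Under (A), there are such spaces $\mathcal V_N$, of dimension at most $N$, with $e(\mathcal V_N)\lesssim\omega_N$.*

*Proof.* Take quasi-uniform points $z_1,\dots,z_N$ on the closed manifold $M$, and put $h\asymp N^{-1/p}$. Apply Proposition 3.4 with $M$ as the conditioning set, so that $\beta=0$. It shows that each $k_x|_M$, $x\in T$, is within $O(h^\nu)$ of the span of the $k_{z_i}$ in $\mathcal H(M)$.

Applying $Q$, we find that $Qk_x$ is within $O(h^\nu)$ of $\mathcal V'=\operatorname{span}\{Qk_{z_i}\}$. Approximate an orthonormal basis of $\mathcal V'$ by finite combinations of the functions $k_y$, $y\in T_0$. This gives a space $\mathcal V_N$ whose projection differs from that of $\mathcal V'$ by at most $h^\nu$ in operator norm. Hence $\sigma(\mathcal V_N)\lesssim h^\nu$. The first entropy estimate in the proof of Theorem 4.3 completes the argument. □

Thus, under (B), linear combinations outperform every point design by a power of $N$ whenever $p\ge2$ and $\nu>p/(2p-2)$.

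### 5.2 Arbitrary Compact Sets

Without a geometric assumption, Proposition 4.2 admits no rate, even for Matérn kernels and optimal designs.

**Proposition 5.2.** *Let $k$ be Matérn, let $d\ge3$, and let $T$ have nonempty interior. For every positive sequence $\eta_N\to0$, there is a compact set $T_0\subset T$ with $e_N\ge\eta_N$ for all large $N$.*

*Proof.* We work in $\mathcal H(\mathbb R^d)=H^{\nu+d/2}(\mathbb R^d)$. Put $q=\lceil\nu\rceil$. Since $\nu+d/2-q>1/2$, derivatives of order $q$ have $L^2$ traces on hyperplanes.

After a translation, choose disjoint closed balls $B_i\subset T$, centered on $\{x_d=0\}$, that shrink to a point $x_*$ lying in none of them. Let $F_i$ be the concentric disc of half the radius in that hyperplane. We take

$$T_0=\{x_*\}\cup\bigcup_i\big(F_i\times[0,\delta_i]\big),$$

where the thicknesses $\delta_i>0$ will be chosen small, and each slab lies in its ball. Fix $f_i\in C_c^\infty(\operatorname{int}B_i)$ of norm one that is a nonzero multiple of $x_d^q$ near $F_i$.

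Consider the functions in the unit ball whose $q$th normal derivative has the same trace on $F_i$ as that of $f_i$. They form a weakly compact set, so their restrictions form a compact subset of $C(T)$. None of them vanishes identically on $T$. Their supremum norms are therefore at least some $2c_i>0$, which does not depend on the thicknesses. Since $Qf_i$ agrees with $f_i$ on the slab, it is one of these functions. Thus

$$\|Qf_i\|_\infty\ge2c_i.$$

Choose increasing integers $N_i$ such that $\eta_N\le c_{i+1}$ for $N>N_i$.

A distribution in $H^{-\nu-d/2}$ with finite support involves only derivatives of order less than $\nu$. All such derivatives of $f_i$ vanish on $F_i$. By the Hahn–Banach theorem, for each tuple $z\in F_i^{N_i}$, the function $f_i$ is a limit of functions vanishing near the entries of $z$. After multiplication by a fixed cutoff, we obtain one such function $f_{i,z}$ that is supported in $B_i$ and satisfies $\|f_i-f_{i,z}\|\le c_i$.

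By compactness of $F_i^{N_i}$, we can choose $\delta_i$ so small that any $N_i$ points of the $i$th slab lie in the zero set of some $f_{i,z}$. Hence every $S\subset T_0$ with $\#S\le N_i$ satisfies, for a suitable $z$,

$$\|Q_Sf_i\|_\infty\le\|Q_S(f_i-f_{i,z})\|\le c_i.$$

By (2), $\sigma(S)\ge c_i$. For $N_{i-1}<N\le N_i$, Lemma 4.1 gives $e_N\ge c_i\ge\eta_N$. □

## 6 Conclusions and Future Directions

For Matérn kernels and piecewise smooth regions of a submanifold, we have determined the exact Wasserstein rate at which finite conditioning approaches conditioning on functional information. The rate has an interior part, governed by the smoothness of the kernel, and a boundary part, governed only by the dimension of $T_0$. Designs graded toward the boundary attain the optimal order, and linear combinations of the data remove the boundary part entirely.

Two geometric questions remain open. Our upper bounds hold for all Lipschitz boundaries, but we have proved their sharpness only when the boundary has a smooth patch. Also, sets in which several sheets meet at an angle, such as the full boundary of a cube, are covered by Proposition 4.2 but not by Theorem 4.3. It would be useful to determine how those junctions affect the rate.
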